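\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\ones}{\mathrm{ones}}

\begin{document}

\title{Median Networks of Depth $\sqrt n$ with $\left(\frac12+o(1)\right)n\lg n$ Comparators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Asymptotically Optimal Selection Networks}
\institute{}
\maketitle

\begin{abstract}
We study comparator networks that separate the $k$ largest of $n$ items from the others. Alekseev proved in 1969 that they need at least $(n-k)\lg(k+1)$ comparators. For the median this is about $\frac12 n\lg n$, while the best published construction known to us has about $1.89\,n\lg n$. We show that Alekseev's bound is asymptotically exact as $k\to\infty$, uniformly in $n\ge 2k$. We also determine how the leading constant depends on a polynomial depth bound. For fixed $0<\alpha\le\frac12$ and $\gamma>0$, and $k\sim\alpha n$, the least size at depth at most $n^\gamma$ is $(1-\min(\alpha,\gamma)+o(1))\,n\lg n$. The main device is a group of comparators that removes misplaced items from either side of the cut, the side being chosen by the data. The networks are correct on every input. Their existence is proved with the probabilistic method.

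\medskip\noindent{\bf Keywords:} the selection problem, median, comparator network, size-depth tradeoff, slice function
\end{abstract}

\section{Introduction}

A \emph{$(k,n)$-selector} is a comparator network that moves the $k$ largest of its $n$ inputs to $k$ designated wires. Let $U_k(n)$ be the least number of comparators in a $(k,n)$-selector. A selector can be run on $n$ connected processors with a schedule fixed in advance. Each comparator costs two messages, and the depth is the running time.

The leading term of $U_k(n)$ for the median has been open since Alekseev \cite{Alekseev} proved
\begin{equation}\label{eq:A}
U_k(n)\ge (n-k)\lceil\lg(k+1)\rceil ;
\end{equation}
see also \cite[Section 5.3.4]{Knuth}. Yao \cite{Yao} showed that (\ref{eq:A}) is asymptotically exact for fixed $k$. For $k=n/2$, the AKS sorting network \cite{AKS} gives the order $n\log n$ with a large constant. Pippenger \cite{Pippenger} obtained $(2+o(1))\,n\lg n$ comparators. Jimbo and Maruoka \cite{JM} replaced 2 by any constant above $3/\lg 3=1.89\ldots$, with logarithmic depth. Recent work has determined exact values for small $n$ \cite{Small}.

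Our first result closes the gap.

\begin{theorem}\label{th:size}
As $k\to\infty$, uniformly in $n\ge 2k$,
\[
U_k(n)=(1+o(1))\,(n-k)\lg k .
\]
The same holds for comparator networks that output the $k$th largest item. In particular, the smallest comparator network for the median of $n$ items has $(\frac12+o(1))\,n\lg n$ comparators.
\end{theorem}

Networks of logarithmic depth cannot reach this size for the median. The second result gives the exact price of a polynomial depth bound.

\begin{theorem}\label{th:depth}
Fix $0<\alpha\le\frac12$ and $\gamma>0$, and let $k=(\alpha+o(1))n$. The least size of a $(k,n)$-selector of depth at most $n^\gamma$ is
\[
\bigl(1-\min(\alpha,\gamma)+o(1)\bigr)\,n\lg n .
\]
\end{theorem}

\noindent
So depth $\sqrt n$ suffices for an asymptotically smallest median network, and depth $n^{1/2-o(1)}$ is necessary.

Our starting point is the distributed selection algorithm of Berman and Fukuyama \cite{BF}. It first runs a comparator network that leaves few \emph{strangers}, that is, items on the wrong side of the cut. It then divides each side into blocks, finds the blocks that may contain strangers, and works on those alone. This last step routes items according to the data. We show that a comparator network can imitate enough of it to halve its size.

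The idea is as follows, for inputs of zeros and ones. We clean a set of wires by comparing them, a batch at a time, with a small reusable \emph{pool} of wires. A pool filled with zeros absorbs strangers from the low side. The same pool, with the same comparators, absorbs strangers from the high side if it is filled with ones. For the median we use blocks of about $\sqrt n$ wires. A typical block is cleaned with $\frac12\lg n$ comparators per wire. An overloaded block needs up to $\frac12\lg n$ more, and it borrows them from pools that normally serve the other side.

Thus many ones in a low block must cause a pool to be filled with zeros, although comparators are monotone. This is possible because the total number of ones is known: many ones in one place mean few ones elsewhere. The observation is Berkowitz's pseudo-complement for slice functions \cite{Berkowitz}. We have to use it without copying any value, and while the remaining strangers are still uncounted.

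Some other ingredients are also borrowed. Classifying approximately with expanders and then extracting the strangers is the plan of \cite{Pippenger,JM}, which builds on \cite{AKS}. Our pools run the butterfly tournament (see \cite{LP}), analyzed with Alekseev's weights. Representing a count by regularly spaced items of a sorted list is standard \cite{MP}.

Section 2 fixes the terminology. Section 3 builds the gadgets, and Section 4 shows how to fill the pools. We prove the upper bounds in Section 5 and the lower bounds in Section 6. Section 7 lists open problems.

\section{Terminology and Known Facts}

A \emph{comparator} acts on two wires. It writes the minimum of their values on a specified one of them and the maximum on the other. A \emph{comparator network} is a sequence of layers of disjoint comparators. Its \emph{size} is the number of comparators and its \emph{depth} the number of layers. We write $[j]=\{1,\dots,j\}$. Besides (\ref{eq:A}) and the symmetry $U_k(n)=U_{n-k}(n)$, we use four standard facts.

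\begin{enumerate}[F1.]
\item A network is a $(k,n)$-selector if it is correct on all 0-1 inputs with exactly $k$ ones. This holds because comparators commute with thresholding.
\item Fix $i\le k$ inputs of a $(k,n)$-selector to $+\infty$ and $j\le n-k$ inputs to $-\infty$. These values follow fixed routes. Deleting the comparators they meet leaves a $(k-i,n-i-j)$-selector of no greater depth.
\item Any $j$ wires can be sorted in size $O(j\log j)$ and depth $O(\log j)$ \cite{AKS}.
\item A selector outputs the $k$th largest item after $k-1$ more comparators. Conversely, a network that outputs this item is a selector (see \cite{Fragile}). Indeed, adding a one to an input with $k-1$ ones changes exactly one output, which must be the designated one. Hence all inputs with $k$ ones give the same output vector.
\end{enumerate}

\subsubsection*{Parameters.}
For the construction, fix integers
\[
1\le d\le v\le u\le f-9, \qquad q=200f^3 .
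\]
Let $b$ tend to infinity through the multiples of $q$. All statements are for sufficiently large $b$. Asymptotic notation may depend on the fixed integers unless a constant is called absolute. Put
\[
N=b^{d+f},\quad m=b^f,\quad M=N+32fN/q,\quad n=(u+v)M,\quad k=vM .
\]
By F1, the input always consists of $k$ ones and $n-k$ zeros. We also put
\[
g=3\lceil\lg N\rceil,\qquad \Lambda=qg=O(\log b),
\]
and let $K$ be the least power of two with $K\ge4\Lambda^2b$.

\subsubsection*{Layout.}
The wires form $u$ \emph{low} parts and $v$ \emph{high} parts of $M$ wires each. In every part, $N$ wires form an \emph{array} and the others are \emph{auxiliary}. A \emph{stranger} is a wire of a low array that holds 1, or a wire of a high array that holds 0.

The wires of an array have addresses in $[b]^{d+f}$. A \emph{piece} is the set of its wires with a given address prefix. Single wires are pieces, and an array has at most $2N$ pieces. A \emph{block} is a piece with a prefix $x\in[b]^d$. It has $m$ wires, and digit $d+1$ divides it into $b$ \emph{sub-blocks}. A \emph{line in direction $i$} is the union of $b$ blocks that differ only in digit $i$.

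Some auxiliary wires will hold values known in advance. They form the \emph{stock}, and a wire leaves the stock when it is used. Operations on one array are described for a low array. For a high array, exchange 0 with 1 and minimum with maximum.

\section{Gadgets for Removing Strangers}

\subsubsection*{Sweeping.}
Let $\ell=\lg K$ and $r=2\ell+2\lceil\ell^{2/3}\rceil$. A \emph{pool} is a set of $P=2^r$ auxiliary wires indexed by $\{0,1\}^r$. Note that $\ell=(1+o(1))\lg b$ and $P=b^{2+o(1)}\le b^3$. The \emph{butterfly} on a pool has $r$ layers. Layer $j$ compares the wires whose indices differ only in bit $j$, and sends the maximum to the one with bit 1. A \emph{port} is a wire whose index has at least $\ell$ zeros and at least $\ell$ ones. By Chebyshev's inequality there are $(1-o(1))P$ ports.

Let $C$ be a piece of a low array and $C'$ a piece of a high array, each with $w\ge b^3$ wires. To \emph{sweep} them with a pool, repeat the following until all their wires have been used.
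\begin{enumerate}[i)]
\item Apply the butterfly to the pool.
\item Compare each port with a new wire of $C$, giving the minimum to $C$.
\item Compare each port with a new wire of $C'$, giving the maximum to $C'$.
\end{enumerate}
We may also sweep a single piece by omitting ii) or iii). The pool is \emph{favorable} to $C$ if it initially holds only zeros, and to $C'$ if it initially holds only ones.

\begin{lemma}\label{lm:sweep}
A sweep has size $(1+o(1))\,w\lg b$ and depth at most $w$. It never creates a stranger. If the pool is favorable to one of the pieces, and this piece has fewer than $K$ strangers, then the sweep removes all of them.
\end{lemma}
\begin{proof}
There are $(1+o(1))w/P$ repetitions, each with at most $rP/2+2P$ comparators in $r+2$ layers. Values in $C$ only decrease and values in $C'$ only increase.

If a butterfly output whose index has $z$ zeros holds 1, then the pool holds at least $2^z$ ones. This follows by induction on $r$. The last layer compares equally indexed outputs of two disjoint smaller butterflies. Its minimum is 1 only if both are 1, and its maximum is 1 only if one of them is. So all ports hold 0 after i) if the pool has fewer than $K$ ones. Dually, they hold 1 if it has fewer than $K$ zeros.

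A pool gains ones only from the strangers of $C$, and zeros only from those of $C'$. Also, ii) does not change a port that holds 1. The last claim follows for both pieces.
\qed
\end{proof}

\subsubsection*{Thinning.}
A sweep can leave many strangers in a few pieces. The next gadget turns a bound on the number of such pieces into a bound on the number of strangers.

\begin{lemma}\label{lm:thin}
Let $X$ be a set of at least $\Lambda$ wires of one array. There is a network of size $O(|X|\log\log b)$ and depth $O(\log\log b)$ that uses at most $4|X|/q$ stock wires, never creates a stranger, and has the following property for every $a$. If the strangers of $X$ are covered by at most $a$ pieces that together contain at most $|X|/(6q)$ wires of $X$, then at most $\Lambda a$ strangers remain in $X$.
\end{lemma}
\begin{proof}
Partition $X$ uniformly at random into $\lceil|X|/\Lambda\rceil$ groups of prescribed sizes at most $\Lambda=qg$. Give each group $2g$ stock zeros. Process the group in at most $q$ batches of at most $g$ wires. For each batch, sort the $2g$ auxiliary wires and compare the lowest $g$ with the batch, giving the minima to the batch. This cleans every group with at most $g$ strangers. The resource bounds follow from F3.

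Let $a\ge1$ be an integer. Let $S$ be the intersection of $X$ with a union of $a$ pieces, and suppose $|S|\le|X|/(6q)$. The probability that each of $a+1$ given groups contains at least $g$ wires of $S$ is at most
\[
\left(\binom{qg}{g}(6q)^{-g}\right)^{a+1}\le (e/6)^{g(a+1)}\le N^{-3(a+1)} .
\]
There are at most $(2N)^a$ choices of $S$ and $N^{a+1}$ choices of the groups. The sum of $(2N)^aN^{-2(a+1)}$ over $a\ge1$ is less than 1. Fix a partition for which none of these events occurs. Then at most $a$ groups retain strangers.
\qed
\end{proof}

To \emph{thin} $X$ is to apply this network.

\subsubsection*{Passes.}
A \emph{pass of width $w$} over an array divides it into pieces of $w$ wires, called \emph{cells}. It sweeps every cell with a separate pool and then thins every block. The pass \emph{serves} a block if, in all but at most $b/(12q)$ of its sub-blocks, every cell has a favorable pool.

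\begin{lemma}\label{lm:pass}
Suppose a block has at most $h$ strangers, where $b^3\le h\le m/w$. After a pass of width $w$ that serves it, the block has at most $h/(2\Lambda b)$ strangers.
\end{lemma}
\begin{proof}
At most $h/K$ cells have $K$ or more strangers. They contain at most $m/K\le m/(12q)$ wires. The exceptional sub-blocks also contain at most $m/(12q)$ wires. By Lemma \ref{lm:sweep}, these pieces cover all strangers left by the sweeps. By Lemma \ref{lm:thin}, the number left after thinning is at most
\[
\Lambda\left(\frac hK+b\right)\le\frac{h}{4\Lambda b}+\Lambda b\le\frac{h}{2\Lambda b},
\]
since $h\ge b^3\ge4\Lambda^2b^2$.
\qed
\end{proof}

A \emph{plain pass} has width $b^4$ and takes favorable pools from the stock. It serves every block. Its pools use at most $N/b$ stock wires.

\subsubsection*{Skimming.}
To \emph{skim} a low array, sort every piece of $b^8$ wires. Then compare each of the top $b^8/q$ wires of the piece with its own stock zero, giving the minimum to the array. If a piece retains a stranger, all its $b^8/q$ auxiliary wires now hold 1. Skimming uses $N/q$ stock wires and $O(N\lg b)$ comparators, with an absolute constant.

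\section{Filling the Pools According to the Data}

Our network skims every array at an early stage. The $m/q$ auxiliary wires then used by block $x$ form its \emph{record}. Let $\nu(x)$ be the number of ones they hold just after this skim, or the number of zeros for a high array. This section turns the records into contents for the pools.

Define the constants
\[
L=48\cdot2^dq,\qquad \kappa=\frac1{6q^2},\qquad \theta_j=\kappa\,(12qL)^{-d}L^j\quad(0\le j\le d).
\]
Fix an array. For $T\subseteq[d]$, a \emph{subcube of type $T$} is the set of its blocks with prescribed digits in $T$. For a set $Y$ of blocks, put $\nu(Y)=\sum_{x\in Y}\nu(x)$. If $Y$ is the subcube of type $T$ through $x$, let
\[
\mu_T(x)=\frac{\nu(Y)}{N/b^{|T|}} .
\]
This is the average of $\nu/m$ over $Y$. When $T\subseteq[i]$, it depends only on the prefix $p\in[b]^i$ of $x$, and we also write $\mu_T(p)$.

Consider the following two properties of a prefix $p\in[b]^i$, where $1\le i\le d$.
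\begin{itemize}
\item It is \emph{demanding} if for some $T\subseteq[i-1]$,
\[
\mu_T(p)\le\theta_{|T|}\quad\text{and}\quad\mu_{T\cup\{i\}}(p)>\theta_{|T|+1}.
\]
\item It is \emph{quiet} if for every $T\subseteq[i-1]$,
\[
\mu_T(p)\ge2\theta_{|T|}\quad\text{or}\quad\mu_{T\cup\{i\}}(p)\le\tfrac12\theta_{|T|+1}.
\]
\end{itemize}
A demanding prefix will use its pools itself, and a quiet one will leave them to the other side. A prefix may have neither property.

\begin{lemma}\label{lm:quiet}
Among the $b$ extensions in $[b]^i$ of any prefix in $[b]^{i-1}$, all but at most $b/(12q)$ are quiet.
\end{lemma}
\begin{proof}
Fix $T\subseteq[i-1]$. The extensions have a common value of $\mu_T$, which is the average of their values of $\mu_{T\cup\{i\}}$. If it is below $2\theta_{|T|}$, then by Markov's inequality at most $4b/L$ of them have $\mu_{T\cup\{i\}}>L\theta_{|T|}/2$. Summing over $T$ gives at most $2^d\cdot4b/L=b/(12q)$.
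\qed
\end{proof}

A \emph{bundle} is a set $V$ of auxiliary wires, and $\ones(V)$ is its number of ones. To \emph{deal} $V$ into $j$ bundles, sort it and divide its positions by their residues modulo $j$. Each new bundle has $\ones(V)/j\pm1$ ones, and likewise for zeros. Here $y\pm z$ denotes a number within $z$ of $y$. The \emph{heap} is the bundle of all auxiliary wires that are currently neither in the stock nor in a record.

Let $\rho=2^d(u+v)+1$. The next lemma will be applied for $i=1,\dots,d$ in this order. Each application deals every record into $\rho$ bundles and keeps one of them as the new record. Nothing else touches the records in the meantime. Hence before application $i$, the record of a low block $x$ has $\nu(x)/\rho^{i-1}\pm2$ ones.

\begin{lemma}\label{lm:control}
Let $W=N/b^{2i+1}$. There is a network on the auxiliary wires that assigns $W$ separate \emph{control wires} to every prefix $p\in[b]^i$ of every array, with the following property. Suppose every array has at most $N/b^{i+1}$ strangers. In a low array, the control wires of $p$ then all hold 0 if $p$ is demanding, and all hold 1 if $p$ is quiet. In a high array the two values are exchanged.

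The network consists of three stages, each sorting disjoint bundles, followed by $O(1)$ layers. It uses $o(N)$ stock wires.
\end{lemma}
\begin{proof}
Since $f\ge d+9$, we have $W\ge b^8$ and $b^d\le b^iW$.

The input has $k$ ones, and the contents of the stock are known. So the heap and all the records together hold
\begin{equation}\label{eq:total}
c\pm(u+v)\,b^iW
\end{equation}
ones, where $c$ does not depend on the input. Namely, $c$ is $k-vN$ minus the number of ones in the stock.

\emph{First stage.} Deal the heap and every record into $\rho$ \emph{shares}. Set one share aside, and label the others by the pairs $(X,T)$ with $X$ an array and $T\subseteq[d]$. We describe the rest for a low array $X$, using only the shares labeled with $X$.

For a subcube $Y$ of $X$ of type $T$, let $V_Y$ be the union of the $(X,T)$-shares of the records of its blocks. Let $V_*$ be the union of the $(X,\emptyset)$-shares of the heap and of the records of all other arrays. Write $|Y|$ for the number of blocks in $Y$. By (\ref{eq:total}),
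\begin{equation}\label{eq:V}
\ones(V_Y)=\frac{\nu(Y)}{\rho^i}\pm2|Y|,\qquad
\ones(V_*)=\frac c\rho-\frac{\nu(X)}{\rho^i}\pm O(b^iW).
\end{equation}

\emph{Second stage.} Deal $V_*$ and every $V_Y$ into $2^db^i$ \emph{slices}. Give a different slice of each bundle to each pair $(p,T)$ with $p\in[b]^i$ and $T\subseteq[i-1]$. Fix such a pair and put $T'=T\cup\{i\}$. Let $Y$ and $Y'$ be the subcubes through $p$ of types $T$ and $T'$.

Classify the blocks outside $Y'$ by the first digit $j\in T'$ at which they differ from $p$, and by the value of this digit. This partitions them into at most $db$ subcubes $Z$, of types $T'\cap[j]$. None of these is $Y$. From the slices given to $(p,T)$, form two disjoint bundles:
\begin{itemize}
\item $A$ is the slice of $V_Y$;
\item $B$ is the union of the slices of $V_*$ and of all these $V_Z$.
\end{itemize}
Put $\lambda_S=N/(2^d\rho^ib^{i+|S|})$ for $S\subseteq[i]$, and $c'=c/(2^d\rho b^i)$. The second dealing adds an error of at most $db+1=O(W)$. Since $\sum_Z\nu(Z)=\nu(X)-\nu(Y')$ and $\sum_Z|Z|\le b^d$, equation (\ref{eq:V}) gives
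\begin{equation}\label{eq:AB}
\ones(A)=\lambda_T\mu_T(p)\pm O(W),\qquad
\ones(B)=c'-\lambda_{T'}\mu_{T'}(p)\pm O(W).
\end{equation}
Both $\lambda_T$ and $\lambda_{T'}$ are $\Omega(bW)$.

\emph{Third stage.} Sort $A$ and $B$ in decreasing order. Position $j$ of a sorted bundle holds 1 exactly when the bundle has at least $j$ ones. This remains true if we use a stock one for a position $j\le0$, and a stock zero for a position beyond the end. Take the $W$ positions of $A$ and the $W$ positions of $B$ that follow
\[
\left\lfloor\tfrac32\theta_{|T|}\lambda_T\right\rfloor
\quad\text{and}\quad
\left\lfloor c'-\tfrac34\theta_{|T|+1}\lambda_{T'}\right\rfloor,
\]
respectively. The $\theta_j$ are positive constants and $b$ is large, so (\ref{eq:AB}) implies the following.
\begin{itemize}
\item The wires taken from $A$ all hold 0 if $\mu_T(p)\le\theta_{|T|}$. They all hold 1 if $\mu_T(p)\ge2\theta_{|T|}$.
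\item The wires taken from $B$ all hold 0 if $\mu_{T'}(p)>\theta_{|T|+1}$. They all hold 1 if $\mu_{T'}(p)\le\frac12\theta_{|T|+1}$.
\end{itemize}

Compute the coordinatewise maximum of these two lists. Then, for each $p$, compute the coordinatewise minimum over all $T\subseteq[i-1]$. The results are the control wires. They are 0 for a demanding prefix and 1 for a quiet one, by the two definitions. The number of stock wires used is $O(b^iW)=o(N)$.
\qed
\end{proof}

\subsubsection*{Shared passes.}
Let $X$ and $X'$ be arrays, one low and one high. A \emph{shared pass in round $i$}, with \emph{host} $X$ and \emph{guest} $X'$, is a pass of width $b^{i+4}$ over both arrays at once. Match each cell of $X$ with the cell of $X'$ whose prefix is obtained by exchanging digits $i$ and $d+1$. Sweep the two cells together. Take their pool from the control wires of the prefix $p\in[b]^i$ of the host's cell. There are $N/b^{2i+4}$ cells with prefix $p$, and $P\le b^3$, so $W$ control wires suffice.

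\begin{lemma}\label{lm:shared}
Suppose the control wires hold the values stated in Lemma \ref{lm:control}. Then a shared pass serves every block of the guest. It also serves every block of the host whose prefix of length $i$ is demanding.
\end{lemma}
\begin{proof}
The pools of a demanding prefix are favorable to the host, and those of a quiet prefix to the guest. Sub-block $y$ of a guest block $x$ uses the pools of the host prefix $(x_1,\dots,x_{i-1},y)$. By Lemma \ref{lm:quiet}, this prefix is quiet for all but at most $b/(12q)$ values of $y$.
\qed
\end{proof}

\section{Selection with $(1-\min(\alpha,\gamma)+o(1))\,n\lg n$ Comparators}

The \emph{level} of an array is the number of passes it has received so far as a guest or as plain passes. Passes as a host are not counted. Put
\[
h(j)=m/b^{7+j}.
\]
We aim to leave at most $h(j)$ strangers in a block at level $j$.

\medskip
\noindent{\bf Network 1 for Selecting the $k$ Largest Inputs:}
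\begin{enumerate}[1.]
\item Apply the constant-depth network of the Appendix. It leaves at most $\theta_0N$ ones in the low parts and at most $\theta_0N$ zeros in the high parts.
\item Sort the auxiliary wires of each part. In a low part put their lower half in the stock, and in a high part their upper half. As $\theta_0\le1/q$, these wires hold zeros and ones, respectively.
\item Skim every array, creating the records. Then thin every block.
\item For $i=1,\dots,d$, perform \emph{round $i$}:
\begin{enumerate}[a)]
\item Thin every array as a whole.
\item Compute the control wires by Lemma \ref{lm:control}.
\item Thin every line in direction $i$.
\item Let every array in turn host one shared pass. The low hosts take the high arrays as guests in cyclic order, continuing from the previous round. The high hosts take $v$ different low arrays as guests. Give each of the other $u-v$ low arrays a plain pass.
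\end{enumerate}
\item Give every array plain passes until its level is $f-9$. Then skim it.
\item Sort all auxiliary wires together. Designate the top $k-vN$ of them and all wires of the high arrays.
\end{enumerate}

Every level increases in every round, because $u\ge v$. At the end of Step 4 no level exceeds $\lceil ud/v\rceil\le u\le f-9$.

The stock does not run out. Each array is covered by thinning networks $1+3d+(f-9)\le4f-8$ times and is skimmed twice. This takes at most $(16f-30)N/q$ of the $16fN/q$ stock wires of its part. All other uses take $o(N)$ wires.

The correctness rests on the following invariant. The end of Step 3 counts as the end of round 0.

\begin{lemma}\label{lm:inv}
Let $x$ be a block and $0\le i\le d$. Let $\sigma\subseteq[i]$ be a set of lengths at which the prefixes of $x$ are demanding, and suppose
\begin{equation}\label{eq:inv}
\mu_{[d]\setminus\sigma}(x)\le\kappa\,(12q)^{-|\sigma|}.
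\end{equation}
At the end of round $i$, the block has at most $h(j)$ strangers, where $j$ is the level of its array.
\end{lemma}
\begin{proof}
We use induction on $i$, for all arrays together. For $i=0$, condition (\ref{eq:inv}) says $\nu(x)\le\kappa m$. After the skim, the pieces of size $b^8$ that retain strangers contain at most $q\nu(x)\le m/(6q)$ wires. So thinning leaves at most $\Lambda m/b^8\le h(0)$ strangers.

Now let $i\ge1$. Throughout, $j\ge i-1$ denotes the current level of the array under discussion.

\emph{The control wires are correct.} By Step 1, the sum of $\nu$ over an array is at most $\theta_0N$. So the fraction of its blocks with $\nu>\kappa m$ is at most $\theta_0/\kappa\le1/(12q)$. Each other block has at most $h(j)$ strangers, by induction with $\sigma=\emptyset$. Cover the strangers by the former blocks and by single wires. This takes at most $2b^dh(j)$ pieces, containing at most $N/(12q)+N/b^7\le N/(6q)$ wires. After Step 4a the array therefore has at most
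\[
2\Lambda b^dh(i-1)=2\Lambda N/b^{i+6}\le N/b^{i+1}
\]
strangers. Hence Lemmas \ref{lm:control} and \ref{lm:shared} apply in this round.

\emph{The effect of a pass.} Every width $w$ in this round is at most $b^{i+4}$, so $2\Lambda b\,h(j)\le m/w$. We always have $h(j)\ge h(f-9)=b^2$, and $h(j)\ge b^3$ before a pass that raises the level. Lemmas \ref{lm:pass} and \ref{lm:shared} now give two rules for the number of strangers in a block.
\begin{enumerate}[R1.]
\item A guest pass or a plain pass turns the bound $h(j)$ into $h(j+1)$. It also turns the bound $2\Lambda b\,h(j)$ into $2\Lambda b\,h(j+1)$.
\item If the block's prefix of length $i$ is demanding, the pass hosted by its array turns the bound $2\Lambda b\,h(j)$ into $h(j)$.
\end{enumerate}
No operation in the round creates a stranger.

\emph{Case $i\notin\sigma$.} By induction, $x$ has at most $h(j)$ strangers when the round starts. Rule R1 preserves this bound as the level rises.

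\emph{Case $i\in\sigma$.} Put $\sigma'=\sigma\setminus\{i\}$ and consider the line through $x$ in direction $i$. Its blocks share their first $i-1$ digits, so their prefixes are demanding at all lengths in $\sigma'$. The average of $\mu_{[d]\setminus\sigma'}$ over these blocks is $\mu_{[d]\setminus\sigma}(x)$. By Markov's inequality, all but at most $b/(12q)$ of them satisfy (\ref{eq:inv}) for $\sigma'$. Those that do have at most $h(j)$ strangers each, by induction.

The strangers of the line are thus covered by at most $2b\,h(j)$ blocks and single wires. These contain at most $bm/(12q)+b\,h(j)\le bm/(6q)$ wires. So Step 4c leaves at most $2\Lambda b\,h(j)$ strangers in the line, and in particular in $x$. Rule R1 preserves this bound until the array hosts its pass. Then R2 reduces it to $h(j)$, which R1 again preserves.
\qed
\end{proof}

\begin{lemma}\label{lm:net}
Network 1 is a $(k,n)$-selector. It has depth $O(b^{d+4})$ and size at most
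\[
\frac{f+C_0}{d+f}\;n\lg n,
\]
where $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
Fix a block $x$. We build a set $T$ while maintaining $\mu_T(x)\le\theta_{|T|}$. This holds for $T=\emptyset$ by Step 1. For $i=1,\dots,d$, add $i$ to $T$ if $\mu_{T\cup\{i\}}(x)\le\theta_{|T|+1}$. If $i$ is not added, the current $T$ shows that the prefix of $x$ of length $i$ is demanding. In the end
\[
\mu_T(x)\le\theta_d=\kappa\,(12q)^{-d}.
\]
So Lemma \ref{lm:inv} applies with $i=d$ and $\sigma=[d]\setminus T$.

Thus after Step 4, every block of an array at level $j$ has at most $h(j)$ strangers. By Lemma \ref{lm:pass}, the passes of Step 5 reduce this to $h(f-9)=b^2$. The last skim removes the rest, since $b^2\le b^8/q$. The auxiliary wires now hold exactly $k-vN$ ones, and Step 6 places them correctly. By F1 the network is a selector.

We count the comparators using $(u+v)N\le n$ and $(d+f)\lg b\le\lg n$.
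\begin{itemize}
\item Every pass, shared or plain, raises exactly one level. So there are $(u+v)(f-9)$ passes. By Lemma \ref{lm:sweep}, the sweeps of one pass have $(1+o(1))N\lg b$ comparators, whether or not it is shared. Their total is at most $fn\lg b$.
\item The skims have $O(n\lg b)$ comparators, with an absolute constant.
\item There are at most $32fn/q$ auxiliary wires. Steps 2, 4b and 6 contain $3d+2\le3f$ sorting stages on them. As $q=200f^3$, these have $O(n\lg n/(d+f))$ comparators, with an absolute constant.
\item The thinning networks and all remaining layers have $O(n\log\log b)$ comparators.
\end{itemize}
The size bound follows. There are $O(1)$ passes, each of depth $O(b^{d+4})$, and everything else has depth $O(\log b)$.
\qed
\end{proof}

\subsubsection*{The upper bound of Theorem \ref{th:depth}.}
From here on, $n$ and $k$ are as in the theorems. Let $\tau=\min(\alpha,\gamma)$. For a large integer $s$, choose
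\[
v=\lfloor\alpha s\rfloor,\qquad u=s-v,\qquad d=\lfloor\tau s\rfloor-9,\qquad f=s-d .
\]
Then $1\le d\le v\le u\le f-9$. Take the least multiple $b$ of $q$ for which $vM\ge k$ and $uM\ge n-k$. The ratio of consecutive values of $M$ tends to 1. Hence $sM\le(1+O(1/s)+o(1))n$, where the $O$-constant depends only on $\alpha$. By Lemma \ref{lm:net} and F2, there is a $(k,n)$-selector of size at most
\[
\bigl(1-\tau+O(1/s)+o(1)\bigr)\,n\lg n .
\]
Its depth is $O(n^{(d+4)/s})$, which is at most $n^\gamma$ for large $n$. Since $s$ is arbitrary, the upper bound follows.

\subsubsection*{The upper bound of Theorem \ref{th:size}.}
The case $\alpha=\gamma=\frac12$ gives $U_a(2a)\le(1+o(1))\,a\lg a$ as $a\to\infty$. For $n\ge2k$, set $k$ inputs aside and split the other $n-k$ into batches of sizes $a$ with $k\le a<2k$. Add one batch at a time, each time keeping the $k$ largest items seen so far. By F2, a batch of size $a$ costs
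\[
U_k(k+a)\le U_a(2a)\le(1+o(1))\,a\lg k ,
\]
where the $o(1)$ depends only on $k$. The sum over the batches is $(1+o(1))(n-k)\lg k$.

\section{The Matching Lower Bounds}

Alekseev's bound (\ref{eq:A}) and F4 complete the proof of Theorem \ref{th:size}. The bound (\ref{eq:A}) also completes Theorem \ref{th:depth} when $\gamma\ge\alpha$. For smaller $\gamma$ we apply it on both sides of the cut.

\begin{lemma}\label{lm:lb}
Let $1\le z\le\min(k,n-k)$ be an integer. A $(k,n)$-selector of depth $D$ has at least $n\lg z-zD$ comparators.
\end{lemma}
\begin{proof}
Run the network on any distinct inputs. Call the $k-z$ largest items \emph{large}, the $n-k-z$ smallest items \emph{small}, and the other $2z$ items \emph{central}.

By F2, the comparators that meet no large item form a $(z,n-k+z)$-selector. By (\ref{eq:A}) there are at least $(n-k)\lg z$ of them. The comparators that meet no small item form a $(k,k+z)$-selector. There are at least $U_z(k+z)\ge k\lg z$ of them. A comparator counted twice compares two central items, and a layer contains at most $z$ such comparators.
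\qed
\end{proof}

If $\gamma<\alpha$ and $D\le n^\gamma$, take $z=\lceil n^{1-\gamma}\rceil$. The size is then at least $(1-\gamma)\,n\lg n-O(n)$. This proves Theorem \ref{th:depth}.

\section{Conclusion and Open Problems}

The proof of Lemma \ref{lm:lb} shows that, in an asymptotically smallest median network, almost all comparators must work for both sides of the cut. Network 1 achieves this by letting the data choose the side.

Three questions remain. First, our $o(1)$ terms decrease slowly, and we do not know whether $U_{n/2}(n)=\frac12n\lg n+O(n)$. Second, the partitions of Lemma \ref{lm:thin} and the matchings of the Appendix are chosen by the probabilistic method, and an explicit construction of the same size would be welcome. Third, it is open whether switching pools by the data can reduce the size of sorting networks, where no single cut is distinguished.

\section*{Appendix: The Network of Step 1}

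This is the halver argument of \cite{AKS}, adapted to sides of different sizes. Let $\varepsilon=\theta_0/(2u)$. Take the union of $\lceil2/\varepsilon^2\rceil$ independent random perfect matchings between two sets of $M$ vertices. Fix a subset of size at least $\varepsilon M$ on each side. One matching has no edge between them with probability at most $(1-\varepsilon)^{\varepsilon M}\le e^{-\varepsilon^2M}$. There are at most $4^M$ pairs of subsets, and $4^Me^{-2M}<1$. So some such graph has an edge between every such pair.

For every low part and every high part, compare along the matchings of this graph, giving the minimum to the low part. The depth is $O(1)$. Values in low parts only decrease and values in high parts only increase. Hence, in the end, no edge joins a 1 in a low part to a 0 in a high part.

The high parts have exactly $k$ wires. So the number $y$ of ones in the low parts equals the number of zeros in the high parts. Some low part has at least $y/u$ ones, and some high part has at least $y/v\ge y/u$ zeros. Therefore $y/u<\varepsilon M\le2\varepsilon N$, that is, $y<\theta_0N$.

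\end{document}
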